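# SHARP COOLING CONDITIONS FOR TWO SIMULATED ANNEALING ALGORITHMS WITH NOISY OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We determine how fast the two simulated annealing algorithms of Prudius and Andradóttir (2005) may be cooled if the solution with the best sample mean is to converge almost surely to the optimal set. We assume a fixed finite irreducible neighborhood graph, a monotone schedule, and independent observations with finite means (one borderline type of noise is excluded). In this setting we find the critical cooling constant of each algorithm. Under further assumptions we obtain necessary and sufficient conditions. Without averaging, we need the noise to have power-law behavior at certain endpoints of its support. With averaging, we need $\mathbb E|Y|\log^+|Y|<\infty$ for the observations $Y$, and either no ties between neighbors or a symmetric graph with bounded sample sizes and finite positive variances. The logarithm cannot be replaced by a smaller power of it.

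### 1 INTRODUCTION

We study the problem

$$\max_{\theta\in\Theta} f(\theta)=\mathbb E[Y_\theta],\tag{1}$$

where $\Theta$ is finite and $f(\theta)$ is accessible only through simulated observations of the random variable $Y_\theta$. We write $f^*$ for the optimal value and $\Theta^*$ for the set of optimal solutions.

For exact function values, Hajek (1988) and Tsitsiklis (1989) characterized the cooling schedules under which simulated annealing (SA) converges in probability. For noisy values, Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019) make the estimates more accurate from one iteration to the next. Fox and Heine (1995) average all past observations, and assume finite precision and that every solution is sampled infinitely often. Shah (2020) averages sub-Gaussian observations and adds an exploration mechanism. Andradóttir (1999) and Alrefaei and Andradóttir (1999) estimate the optimum by the solution with the best sample mean.

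Prudius and Andradóttir (2005) combine this estimator with two versions of SA, one without averaging and one with it. They show that both converge almost surely if the temperatures $T_n$ satisfy

$$\sum_n \exp(-rL/T_n)=\infty.\tag{2}$$

Here $r$ is at least the diameter of the neighborhood graph, and $L$ is at least the largest drop of $f$ along an edge. Their result with averaging also assumes finite precision. Prudius and Andradóttir (2012) give sufficient conditions within more general averaging frameworks. To our knowledge, no necessary and sufficient condition has been given for either algorithm.

In this paper we replace $rL$ by the best possible constant for each problem, assuming a fixed neighborhood graph and independent observations. Without averaging, this constant depends on the supports of the observations (Theorem 1). With averaging, it depends on the objective values and on which inferior solutions can produce an observation above $f^*$ (Theorem 2). Under the additional assumptions listed in the abstract, both theorems give conditions that are necessary and sufficient. In the locally connected example of Prudius and Andradóttir (2005), the algorithm with averaging and $T_n=c/\log(n+10)$ converges if and only if $c\ge 6.96$, whereas (2) led to $c=312$.

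Our proofs use the orders of recurrence of Connors and Kumar (1989), in the pathwise form introduced by Borkar (1992). Niemiro and Pokarowski (1995) used such orders to classify the states of Markov chains whose transition probabilities are comparable to powers of a vanishing parameter. The depths in Section 2 come from the hierarchy of cycles of Freidlin and Wentzell (1984), computed by contraction as in Edmonds (1967). These works do not treat noise. With averaging, the current solutions do not form a Markov chain, and the errors at rarely sampled solutions need not be small relative to the temperature. The main new steps are the control of these errors (Lemmas 1 and 3) and the proof that faster cooling makes the estimator fail (Section 4.3).

Sections 2 and 3 contain the algorithms and the results, and Section 4 contains the proofs. Section 5 gives examples, and Section 6 concludes.

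### 2 SIMULATED ANNEALING WITHOUT AVERAGING

Let $Q_n(x,y)$ be the probability that $y$ is the candidate in iteration $n$ when $x$ is the current solution. We use the following assumptions.

**Assumption 1** *The set $\Theta$ is finite, and $Q_n\to Q$ for an irreducible transition matrix $Q$.*

**Assumption 2** *The temperatures $T_n$ are positive, nonincreasing, and tend to zero.*

**Assumption 3** *For all $n$, $Q_n(x,y)>0$ if and only if $Q(x,y)>0$.*

**Assumption 4** *The successive observations at each $x$ are independent copies of $Y_x$, which has finite mean $f(x)$. The sequences at different solutions are independent. If $x\notin\Theta^*$ and $\mathbb P(Y_x\ge f^*)>0$, then $\mathbb P(Y_x>f^*)>0$.*

The last part of Assumption 4 excludes an inferior solution whose support ends in an atom exactly at $f^*$. It is used only to prove failure of convergence.

#### Algorithm 1

**Step 0:** Choose $\theta_0\in\Theta$ and set $n=0$.

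**Step 1:** Draw a candidate $\theta_n'$ from $Q_n(\theta_n,\cdot)$.

**Step 2:** At each $x\in\{\theta_n,\theta_n'\}$, take $K$ new observations and let $\hat f_n(x)$ be their average.

**Step 3:** Set $\theta_{n+1}=\theta_n'$ with probability
$$G_n=\exp\big(-[\hat f_n(\theta_n)-\hat f_n(\theta_n')]^+/T_n\big),$$
and set $\theta_{n+1}=\theta_n$ otherwise.

**Step 4:** Among the solutions observed so far, let $\theta^*_{n+1}$ be one with the largest average of all its observations. Increase $n$ by one and return to Step 1.

Steps 1 and 3 use fresh independent randomness. A solution is *visited* when it is the current solution, and *sampled* when it is the current solution or the candidate. An algorithm is *convergent* if, for every $\theta_0$, almost surely $\theta_n^*\in\Theta^*$ for all large $n$.

We need several definitions. An *edge* is a pair $(x,y)$ with $x\ne y$ and $Q(x,y)>0$. The *targets* are the set $\Theta^*$ and the singletons $\{y\}$ with $y\notin\Theta^*$ and $\mathbb P(Y_y\ge f^*)>0$. These singletons matter because such a solution may look optimal forever if it is sampled only finitely often. For $S\subseteq\Theta$, let $B(S)$ consist of $S$ and all solutions with an edge into $S$, and let $A(S)=\Theta\setminus B(S)$.

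Order the pairs $v=(c,\kappa)\in\mathbb R^2$ lexicographically, identify $c\in\mathbb R$ with $(c,0)$, and put

$$g_v(T)=T^\kappa e^{-c/T}.$$

If $v\ge0$, then $g_v(T_n)$ is bounded and eventually nonincreasing. If $v\le v'$, then $g_{v'}(T_n)=O(g_v(T_n))$.

Suppose that each edge has a *cost* $V(x,y)\ge0$, and let $A$ be a proper subset of $\Theta$. We group the points of $A$ into *blocks*. Each block $C$ carries a level $M(C)$, a function $U_C$ on $C$, and a *depth*

$$H(C)=\min\{U_C(x)+V(x,y):\ (x,y)\text{ is an edge},\ x\in C,\ y\notin C\}.$$

One minimizing edge is fixed as the *preferred exit* of $C$. Initially the blocks are the singletons, with $M=U=0$. Suppose that there are current blocks $C_1,\dots,C_k$ such that the preferred exit of each $C_i$ ends in $C_{i+1}$, where $C_{k+1}=C_1$. We then replace them by their union $C$ and set

$$M(C)=\max_iH(C_i),\qquad U_C(x)=U_{C_i}(x)+M(C)-H(C_i)\quad(x\in C_i).\tag{3}$$

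We repeat this until no such cycle remains. From any final block, the preferred exits then lead out of $A$. By induction, every block is strongly connected and satisfies

$$0\le U_C\le M(C)\le H(C).\tag{4}$$

Let $d(A)$ be the largest depth of a final block, with $d(\emptyset)=0$. The *critical depth* for the costs $V$ is the maximum of $d(A(S))$ over all targets $S$. Any run of the procedure may be used.

Finally, let $\ell(x)$ and $u(x)$ be the essential infimum and supremum of $Y_x$. The second part of our first theorem uses the following assumption, in which $\asymp$ means that the ratio is bounded away from zero and infinity.

**Assumption 5** *For each edge $(x,y)$ with $\ell(x)\ge u(y)$, there are $\alpha_x,\beta_y\ge0$ such that $\mathbb P(Y_x\le \ell(x)+t)\asymp t^{\alpha_x}$ and $\mathbb P(Y_y\ge u(y)-t)\asymp t^{\beta_y}$ as $t\downarrow0$.*

**Theorem 1** *Suppose that Assumptions 1 through 4 hold.*

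*(a) Let $d$ be the critical depth for $V(x,y)=[\ell(x)-u(y)]^+$. Algorithm 1 is convergent if $\sum_ne^{-c/T_n}=\infty$ for some $c>d$. It is not convergent if $\sum_ne^{-c/T_n}<\infty$ for some $c<d$.*

*(b) Suppose also that Assumption 5 holds. Put $V(x,y)=(\ell(x)-u(y),K(\alpha_x+\beta_y))$ if $\ell(x)\ge u(y)$, and $V(x,y)=0$ otherwise. Let $d=(d_0,\kappa)$ be the critical depth for these costs. Then Algorithm 1 is convergent if and only if*

$$\sum_nT_n^{\kappa}e^{-d_0/T_n}=\infty.$$

Assumption 5 holds for finitely supported, uniform, triangular, and beta observations. It is vacuous if $\ell(x)<u(y)$ on every edge, as for normal observations. In that case all costs vanish, and Algorithm 1 is convergent under every schedule satisfying Assumption 2.

### 3 SIMULATED ANNEALING WITH AVERAGING

The second algorithm reuses old observations in its acceptance decisions.

#### Algorithm 2

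Follow Algorithm 1, with Step 2 changed as follows.

**Step 2:** At each $x\in\{\theta_n,\theta_n'\}$, take $K_n(x)\ge1$ new observations, where $K_n(x)$ may be any function of the history. Let $\hat f_n(x)$ be the average of all observations taken at $x$ so far.

Put $\Delta(x,y)=[f(x)-f(y)]^+$. An edge $(x,y)$ is *tied* if $f(x)=f(y)$. The graph is *symmetric* if the reverse of every edge is an edge.

**Theorem 2** *Suppose that Assumptions 1 through 4 hold, and let $d$ be the critical depth for $V=\Delta$.*

*(a) Algorithm 2 is convergent if $\sum_ne^{-c/T_n}=\infty$ for some $c>d$. It is not convergent if $\sum_ne^{-c/T_n}<\infty$ for some $c<d$.*

*(b) Suppose also that $\mathbb E|Y_x|\log^+|Y_x|<\infty$ for all $x$. Then the condition*

$$\sum_ne^{-d/T_n}=\infty\tag{5}$$

*is necessary for Algorithm 2 to be convergent. It is necessary and sufficient in each of the following cases:*

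*(i) no edge is tied;*

*(ii) the graph is symmetric, the $K_n(x)$ are bounded by a constant, and the observations at the endpoints of tied edges have finite positive variances.*

For symmetric graphs the constant has a closed form. A set $W$ is *dominating* if every solution lies in $W$ or has a neighbor in $W$.

**Proposition 1** *If the graph is symmetric and $V=\Delta$, then for nonempty $A$,*

$$d(A)=\max_{x\in A}\ \min_\gamma\ \max_{z\in\gamma}\,[f(x)-f(z)],\tag{6}$$

*where $\gamma$ ranges over paths from $x$ to $\Theta\setminus A$, endpoints included. If, in addition, the optimal solution is unique and every other solution is a target, then*

$$d=\min_{W}\ \max_{z\in W}\,[f^*-f(z)],$$

*where $W$ ranges over connected dominating sets.*

Thus $d$ is not Hajek's constant. The search must be able to propose every misleading solution, and this can require a deeper descent than escaping from the local maxima does.

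Prudius and Andradóttir (2005) do not impose Assumption 3, and in Algorithm 2 they allow dependent observations, as in steady-state simulation. The following simple bound covers that generality. Let $D$ be the maximum, over $x,y\in\Theta$, of the smallest sum of $\Delta$ along a path from $x$ to $B(\{y\})$.

**Proposition 2** *Suppose that Assumptions 1 and 2 hold. For Algorithm 1, let the observations be independent copies of the $Y_x$. For Algorithm 2, assume only that the estimate at each solution sampled infinitely often converges almost surely to its objective value (and allow $K_n(x)=0$ once $x$ has been observed). If $\sum_ne^{-c/T_n}=\infty$ for some $c>D$, then the algorithm is convergent.*

We have $D\le(r-1)L<rL$ unless $f$ is constant. Hence Proposition 2 contains both theorems of Prudius and Andradóttir (2005), without finite precision. Comparing it with parts (a) of Theorems 1 and 2 also shows that the constants $d$ there are at most $D$.

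### 4 CONVERGENCE PROOFS

We prove Theorems 1 and 2 together. Let $\bar Y_x(k)$ be the average of the first $k$ observations at $x$. We repeatedly use Lévy's conditional Borel–Cantelli lemma: for adapted, nonnegative, uniformly bounded $\xi_n$, the series $\sum\xi_n$ and $\sum\mathbb E[\xi_n\mid\mathcal F_{n-1}]$ almost surely converge or diverge together. For this and the other standard tools used below, see Kallenberg (2002). Only countably many values of $v$ and $\epsilon$ are needed, so we discard all exceptional null sets at once.

#### 4.1 Recurrence Along Sample Paths

Besides the algorithm itself, we consider its version *confined* to a set $C$. This process proposes and accepts the steps of a prescribed finite path that ends in $C$. Afterwards it behaves like the algorithm, except that it rejects all candidates outside $C$. For the algorithm, all edges are called *active*. For the confined process, the active edges are those with both ends in $C$.

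For either process, define the random sets

$$I(x)=\Big\{v\ge0:\sum_ng_v(T_n)\mathbf 1\{\theta_n=x\}=\infty\Big\},$$

$$J(x,y)=\Big\{v\ge0:\sum_ng_v(T_n)\,G_n\mathbf 1\{\theta_n=x,\ \theta_n'=y\}=\infty\Big\}.$$

We restrict $v$ to real values except in Theorem 1(b). These sets are closed downward within $\{v\ge0\}$, and $0\in I(x)$ means that $x$ is visited infinitely often. If $(x,y)$ is active, Lévy's lemma shows that $v\in J(x,y)$ if and only if the moves from $x$ to $y$ have infinite total weight, where a move in iteration $n$ has weight $g_v(T_n)$.

**Lemma 1** *Let $(x,y)$ be an edge, $V=V(x,y)$, and $v\ge0$. The following hold almost surely.*

*(a) In parts (a) of the theorems, for every $\epsilon>0$,*
$$v+V+\epsilon\in I(x)\ \Rightarrow\ v\in J(x,y)\ \Rightarrow\ [v+V-\epsilon]^+\in I(x).$$

*(b) In parts (b), $v\in J(x,y)$ implies $v+V\in I(x)$. The converse also holds, except possibly for Algorithm 2 when $v=0$ and the edge is tied.*

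**Proof.** Note that $Q_n(x,y)$ is bounded away from zero.

*Algorithm 1.* Let $a(T)=\mathbb E\exp(-[\bar Y_x(K)-\bar Y_y(K)]^+/T)$. By Lévy's lemma, $v\in J(x,y)$ if and only if $\sum_n g_v(T_n)a(T_n)\mathbf 1\{\theta_n=x\}=\infty$. The essential infimum of $\bar Y_x(K)-\bar Y_y(K)$ is $\ell(x)-u(y)$. In part (a) this gives $p_\epsilon e^{-(V+\epsilon)/T}\le a(T)\le e^{-V/T}$ for some $p_\epsilon>0$, as required.

In part (b), if $\ell(x)<u(y)$, then $a(T)$ is bounded away from zero. Otherwise, independence gives

$$a(T)=e^{-(\ell(x)-u(y))/T}\Big(\mathbb Ee^{-(Y_x-\ell(x))/(KT)}\Big)^K\Big(\mathbb Ee^{-(u(y)-Y_y)/(KT)}\Big)^K.$$

If $Z\ge0$ and $\mathbb P(Z\le t)\asymp t^\alpha$ as $t\downarrow 0$, then $\mathbb Ee^{-Z/s}=\int_0^\infty e^{-t}\,\mathbb P(Z\le st)\,dt\asymp s^\alpha$ as $s\downarrow0$. So $a(T)\asymp g_V(T)$ in both cases.

*Algorithm 2.* Let $t_j$ be the temperature at the $j$th proposal of $y$ from $x$. By Lévy's lemma, a real number $c\ge0$ lies in $I(x)$ if and only if $\sum_je^{-c/t_j}=\infty$. We may therefore assume that there are infinitely many such proposals. At the $j$th one, both solutions have at least $j$ observations. Hence the acceptance probability is $e^{-(V+\delta_j)/t_j}$, where $V+\delta_j\ge0$ and $\delta_j\to0$. This proves (a).

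For (b), we first recall the classical truncation argument showing that

$$\bar Y_x(k)-f(x)=o(1/\log k)\quad\text{almost surely}.\tag{7}$$

Let $Z=Y_x-f(x)$ and $b_k=k/\log(k+1)$. The moment assumption gives

$$\sum_k\mathbb P(|Z|>b_k)<\infty,\qquad \sum_k b_k^{-2}\,\mathbb E[Z^2;|Z|\le b_k]<\infty,\qquad \mathbb E[|Z|;|Z|>b_k]=o(1/\log k).$$

Truncating the $k$th observation at $b_k$ and applying Kolmogorov's convergence criterion and Kronecker's lemma yields (7). Consequently $|\delta_j|\le\Xi/\log(j+1)$ for a finite random $\Xi$.

Suppose that $c=v+V>0$. We compare $\sum_je^{-(c+\delta_j)/t_j}$ with $\sum_je^{-c/t_j}$ by splitting the indices into two classes.

- If $1/t_j\ge(4/c)\log(j+1)$ and $j$ is so large that $|\delta_j|\le c/2$, then both terms are at most $(j+1)^{-2}$.
- If $1/t_j<(4/c)\log(j+1)$, then $|\delta_j|/t_j\le4\Xi/c$, so the ratio of the two terms is bounded above and below.

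Thus the two series converge or diverge together. If $c=0$, the forward implication is trivial. The converse holds when $f(y)>f(x)$, since the acceptance probability is then eventually one. ∎

In parts (b), put $I^*(x)=I(x)$. In parts (a), let $I^*(x)$ be the set of $v\ge0$ such that $v+\epsilon\in I(x)$ for some $\epsilon>0$. Write $I^*(C)=\bigcup_{x\in C}I^*(x)$. We say that *balance holds at $v$* if the following is true:

> Whenever an active edge $(x,y)$ enters a set $Z\subseteq\Theta$ and $v+V(x,y)\in I^*(x)$, some edge $(x',y')$ leaving $Z$ satisfies $v+V(x',y')\in I^*(x')$.

**Lemma 2** *Almost surely, balance holds at every $v>0$. It also holds at $v=0$, except possibly in Theorem 2(b) when the entering edge is tied.*

**Proof.** In parts (b), Lemma 1 gives $v\in J(x,y)$, so the entrances into $Z$ have infinite total weight. Entrances and exits alternate, and the weights are eventually nonincreasing. Hence the exits also have infinite total weight. So $v\in J(x',y')$ for some active edge leaving $Z$, and Lemma 1 gives $v+V(x',y')\in I(x')$.

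In parts (a), suppose that $v+V(x,y)+3\epsilon\in I(x)$. The same steps give $v+2\epsilon\in J(x,y)$, then $v+2\epsilon\in J(x',y')$, and then $v+V(x',y')+\epsilon\in I(x')$. ∎

On a tied edge, the estimation errors can dominate the acceptance decision. This case needs a separate argument.

**Lemma 3** *In case (ii) of Theorem 2(b), balance holds almost surely at $v=0$ for the unconfined algorithm.*

**Proof.** Let $(x,y)$ be a tied edge with $x$ visited infinitely often. It suffices to show that $y$ is visited infinitely often. Indeed, some edge leaving $Z$ is then traversed infinitely often, and Lemma 1(b) applies to it. Suppose that $y$ is visited only finitely often, and put $\lambda=f(y)$.

*Step 1: every neighbor $z$ of $y$ that is visited infinitely often has $f(z)=\lambda$.* If $f(z)<\lambda$, Lemma 1(b) gives $0\in J(z,y)$, a contradiction. Suppose that $f(z)>\lambda$, and let $W$ be the connected component of $z$ in $\{f>\lambda\}$. Call $w\in W$ *good* if $f(w)-\lambda\in I(w)$.

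Since $x\notin W$, some edge $(w,w')$ leaving $W$ is traversed infinitely often. Then $\Delta(w,w')\in I(w)$ and $f(w')\le\lambda$, so $w$ is good.

Let $W'$ be the set of points of $W$ that are not good, and suppose that it is nonempty. Among the edges $(w_1,w_2)$ from $W\setminus W'$ to $W'$, choose one that maximizes

$$v=\min\{f(w_1),f(w_2)\}-\lambda>0.$$

Then $v+\Delta(w_1,w_2)=f(w_1)-\lambda\in I(w_1)$. By Lemma 2, some edge $(w_3,w_4)$ leaving $W'$ has $v+\Delta(w_3,w_4)\in I(w_3)$. Moreover, $\min\{f(w_3),f(w_4)\}-\lambda\le v$. This follows from symmetry and maximality if $w_4\in W$, and from $f(w_4)\le\lambda$ otherwise. Hence $v+\Delta(w_3,w_4)\ge f(w_3)-\lambda$, so $w_3$ is good, which is false.

Thus all of $W$ is good. In particular $\Delta(z,y)\in I(z)$, and Lemma 1(b) again gives the contradiction $0\in J(z,y)$.

*Step 2: a tied neighbor moves to $y$ infinitely often.* Let $P$ be the set of neighbors $w$ of $y$ with $f(w)=\lambda$, and let $\bar K$ be an integer bound on the sample sizes. Put $a=1+|P|\bar K$, and choose $b>0$ with $b^2\ge2\operatorname{Var}Y_w$ for all $w\in P$. Let $E_m$ be the event that

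$$\bar Y_y(k)>\lambda+\frac b{\sqrt m}\quad(m\le k\le am),\qquad \bar Y_w(k)\le\lambda+\frac b{\sqrt m}\quad(k\ge m,\ w\in P).$$

Since $Y_y$ has finite positive variance, Donsker's theorem shows that the probability of the first requirement is bounded away from zero for large $m$. By the maximal inequality for the backward martingale $\bar Y_w(k)$, each $w$ meets the second requirement with probability at least $1/2$. By independence, $\liminf_m\mathbb P(E_m)>0$. The Hewitt–Savage zero-one law now shows that infinitely many $E_m$ occur almost surely.

The solution $y$ is proposed infinitely often. By Step 1, it is eventually sampled only through proposals from $P$. Take a large $m$ for which $E_m$ occurs. At least $|P|m$ of these proposals leave $y$ with a number of observations in $[m,am]$, so some $w\in P$ makes at least $m$ of them. At the $m$th of these, $w$ has at least $m$ observations. Then $\hat f_n(y)>\hat f_n(w)$, and $y$ is accepted. This happens for arbitrarily large $m$, a contradiction. ∎

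The next lemma relates the sets $I^*(x)$ to the blocks.

**Lemma 4** *Let $C$ be a block whose internal edges are active. Let $v\ge0$, and suppose that balance holds at all $v'\ge v$. Then for every $x\in C$,*

$$v+M(C)-U_C(x)\in I^*(x)\iff v+M(C)\in I^*(C).\tag{8}$$

**Proof.** We use induction over the blocks. For singletons there is nothing to prove. Let $C$ be formed from $C_1,\dots,C_k$. The induction hypothesis, with $v+H(C_i)-M(C_i)$ in place of $v$, gives

$$v+H(C_i)-U_{C_i}(x)\in I^*(x)\iff v+H(C_i)\in I^*(C_i)\qquad(x\in C_i).\tag{9}$$

Suppose that $v+H(C_i)\in I^*(C_i)$, and let $(x,y)$ be the preferred exit of $C_i$. By (9), $v+V(x,y)\in I^*(x)$. By balance, $v+V(x',y')\in I^*(x')$ for some edge leaving $C_{i+1}$. Since $V(x',y')\ge H(C_{i+1})-U_{C_{i+1}}(x')\ge0$, another use of (9) shows that

$$v+H(C_i)\in I^*(C_i)\ \Rightarrow\ v+H(C_{i+1})\in I^*(C_{i+1}).\tag{10}$$

So the statements $v+H(C_i)\in I^*(C_i)$ are all true or all false. As $M(C)=\max_iH(C_i)$, they are true exactly when $v+M(C)\in I^*(C)$. By (3), $M(C)-U_C(x)=H(C_i)-U_{C_i}(x)$ for $x\in C_i$. Thus (9) gives (8). ∎

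#### 4.2 Sufficiency

Assume the divergence condition of the relevant statement, and in Theorem 2(b) assume (i) or (ii). By Lemmas 2 and 3, balance holds at all $v\ge0$. Since $\Theta$ is finite, $d\in I^*(x)$ for some $x$.

Fix a target $S$. We claim that $B(S)$ is visited infinitely often. This is clear if $x\in B(S)$. Otherwise $x$ lies in a final block $C$ of $A(S)$, and $H(C)\le d$ gives $H(C)\in I^*(C)$. By Lemma 4, the equivalence (9) holds for the final blocks with $v=0$. So the argument for (10) carries the property $H(C)\in I^*(C)$ from block to block along the preferred exits. We eventually reach an edge $(x',y')$ with $y'\in B(S)$ and $V(x',y')\in I^*(x')$. Balance with $Z=\{y'\}$ shows that $I^*(y')$ is nonempty, which proves the claim.

By Lévy's lemma, each target therefore contains a solution that is sampled infinitely often. In particular, the sample mean of some optimal solution tends to $f^*$. An inferior solution that is sampled infinitely often has a limiting sample mean below $f^*$. Any other inferior solution is not a target, so each of its finitely many observations is below $f^*$. Hence $\theta_n^*\in\Theta^*$ for all large $n$. ∎

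#### 4.3 Necessity

Assume that the relevant series converges, so that $d>0$. Choose a target $S$ with $d(A(S))=d$. Among all blocks of depth $d$ formed in $A(S)$, let $C$ be minimal under inclusion. Then $M(C)<H(C)=d$. By (4), every edge $(x,y)$ leaving $C$ satisfies

$$V(x,y)\ge d-U_C(x)\ge d-M(C)>0.\tag{11}$$

*Step 1: the pressure to leave $C$ is summable.* Consider the process confined to $C$, with any prescribed initial path. We show that almost surely

$$\sum_nG_n\mathbf 1\{\theta_n\in C,\ \theta'_n\notin C\}<\infty.\tag{12}$$

In parts (b), we have $d\notin I(C)$. Apply Lemma 4 with $v=d-M(C)$. Since $v>0$, Lemma 2 supplies the required balance whether or not there are ties. We obtain $d-U_C(x)\notin I(x)$ for all $x\in C$. By (11) and Lemma 1(b), $0\notin J(x,y)$ for every edge leaving $C$. This is (12).

In parts (a), choose $\epsilon>0$ with $d-2\epsilon>\max\{c,M(C)\}$, and apply Lemma 4 with $v=d-2\epsilon-M(C)$. For every edge leaving $C$ we obtain $V(x,y)-2\epsilon\notin I^*(x)$, and hence $V(x,y)-\epsilon\notin I(x)$. Lemma 1(a) gives (12).

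*Step 2: choice of the observations and the initial path.* Choose $\eta>0$ so small that, for Algorithm 2, $f(x)-f(y)>2\eta$ on all edges leaving $C$. This is possible by (11). If $S=\{y_0\}\ne\Theta^*$, require also that $\mathbb P(Y_{y_0}>f^*+\eta)>0$, as Assumption 4 permits. Let $E$ be the event that the following hold, where $y_0$ and the last requirement are omitted if $S=\Theta^*$:

- for $x\in C$, $\bar Y_x(k)\ge f(x)-\eta$ for all $k$, and $\bar Y_x(k)\le f(x)+\eta$ for all $k\ge m$;
- for $x\notin C\cup\{y_0\}$, $\bar Y_x(k)\le f(x)+\eta$ for all $k$;
- the observations taken at $y_0$ in iteration $0$ all exceed $f^*+\eta$.

A random walk with positive drift has positive probability of never becoming negative. Together with the strong law and independence, this gives $\mathbb P(E)>0$ for a sufficiently large $m$, which we now fix.

If $S=\Theta^*$, start at any point of $C$ and prescribe no moves. Otherwise start at $y_0$ and prescribe a shortest path to $C$. If $|C|\ge2$, continue it by a walk inside $C$ that visits each point at least $m$ times. In both cases no edge leads from $C$ into $S$, because $C\subseteq A(S)$.

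*Step 3: return to the actual algorithm.* Let $n_0$ be the length of the prescribed path. Let $F$ be the event that the algorithm proposes and accepts the steps of this path and then stays in $C$ forever. Put

$$\Lambda=\prod_{n<n_0}Q_n(\theta_n,\theta_{n+1})\,G_n\prod_{n\ge n_0:\ \theta_n'\notin C}(1-G_n).$$

Condition on all the observation sequences, and consider a finite string of candidates and decisions that the confined process can produce. Its probability under the algorithm, divided by its probability under the confined process, is the corresponding partial product of $\Lambda$. Letting the length of the string tend to infinity gives

$$\mathbb P(E\cap F)=\tilde{\mathbb E}[\mathbf 1_E\Lambda],$$

where $\tilde{\mathbb E}$ refers to the confined process.

On $E$, almost surely every factor of $\Lambda$ is positive. For the first product this follows from Assumption 3. For the second, we need $\hat f_n(x)>\hat f_n(y)$ on every edge $(x,y)$ leaving $C$. For Algorithm 2 this follows from the definition of $E$. For Algorithm 1, $V(x,y)>0$ means either that $\ell(x)>u(y)$, or that these endpoints coincide and at least one of them is not an atom. In both cases the strict inequality holds almost surely. By (12), $\Lambda>0$ almost surely on $E$, so $\mathbb P(E\cap F)>0$.

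On $E\cap F$ the estimator fails. If $S=\Theta^*$, no optimal solution is ever sampled. If $S=\{y_0\}\ne\Theta^*$, then $y_0$ is sampled only in iteration $0$, and its average stays above $f^*+\eta$. Every point of $C$ eventually has at least $m$ observations, so every optimal solution that is sampled eventually has an average of at most $f^*+\eta$. In both cases $\theta_n^*\notin\Theta^*$ for all large $n$. This completes the proofs of Theorems 1 and 2. ∎

#### 4.4 Proofs of the Propositions

**Proof of Proposition 1.** Let $\pi(C)$ be the largest value of $\min\{f(x),f(y)\}$ over edges leaving $C$. We claim that $U_C(x)=\max_Cf-f(x)$ for every block, and hence that $H(C)=\max_Cf-\pi(C)$. This is true for singletons. If it is true for $C$, and the preferred exit of $C$ enters another block $C'$, then reversing that edge gives $\pi(C')\ge\pi(C)$. So $\pi$ is constant along a merged cycle, and (3) proves the claim for the union.

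By (4), $f\ge\pi(C)$ on $C$. From any point of a final block $C$, the preferred exits therefore yield a path out of $A$ on which $f\ge\pi(C)$. On the other hand, every path out of $A$ from a maximizer of $f$ in $C$ must leave $C$, and so descends by at least $H(C)$. This proves (6).

A connected dominating set $W$ meets every $B(S)$, and every solution is within one step of $W$. So (6) gives $d\le\max_{z\in W}[f^*-f(z)]$. Conversely, by (6) the optimal solution is joined to each $B(\{y\})$ by a path on which $f\ge f^*-d$. The union of these paths is connected and dominating. ∎

**Proof of Proposition 2.** For an edge $(x,y)$ and real $v\ge0$, the proof of Lemma 1(a) shows that $v+\Delta(x,y)+\epsilon\in I(x)$ implies $v\in J(x,y)$. It uses only $\liminf_nQ_n(x,y)>0$, together with $\ell(x)-u(y)\le\Delta(x,y)$ for Algorithm 1 and consistency for Algorithm 2. In turn, $v\in J(x,y)$ implies $v\in I(y)$, because $\sum_n[g_v(T_n)-g_v(T_{n+1})]<\infty$.

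Some $x$ has $c\in I(x)$. Take $\epsilon<(c-D)/|\Theta|$ and apply these implications along a cheapest simple path from $x$ to each $B(\{y\})$. Each of these sets is then visited infinitely often. So every solution is sampled infinitely often, and all sample means converge to the objective values. ∎

### 5 EXAMPLES

**Example 1.** The test problem of Prudius and Andradóttir (2005) has $\Theta=\{0,\dots,49\}^2$, normal noise of variance 50, and $f=\max\{f_1,f_2,0\}$, where

$$f_1(x)=7-(0.4x_1-5)^2-2(0.4x_2-17.2)^2,\qquad f_2(x)=4-(0.4x_1-12)^2-(0.4x_2-4)^2.$$

The sample sizes are constant, and $T_n=c/\log(n+10)$. In the local graph, neighbors differ by at most one in each coordinate. The global graph is complete.

For Algorithm 1 all costs vanish. For the global graph all the sets $A(S)$ are empty. For Algorithm 2 on the local graph, $0\le f\le f^*=6.96$, and $f$ vanishes on $B(\{(49,0)\})$. So (6) gives $d=6.96$. Case (ii) of Theorem 2(b) applies and decides the boundary value $c=d$, despite the large plateau $\{f=0\}$.

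| Method | Value of $c$ based on (2) | Convergent exactly when |
|---|---|---|
| Algorithm 1, local | 565 | $c>0$ |
| Algorithm 1, global | 20 | $c>0$ |
| Algorithm 2, local | 312 | $c\ge6.96$ |
| Algorithm 2, global | 14 | $c>0$ |

**Example 2.** Let the graph be the symmetric path $1-2-3$. Take $f=(0,-3,2)$ and $Y_x$ uniform on $[f(x)-1,f(x)+1]$. The only target is $\{3\}$, and $A(\{3\})=\{1\}$. Algorithm 1 is convergent if and only if $\sum_nT_n^{2K}e^{-1/T_n}=\infty$. For $T_n=c/\log(n+2)$, this means $c>1$. Algorithm 2 is convergent if and only if $c\ge3$. Thus averaging can force slower cooling, and the critical schedule can fail for one algorithm and succeed for the other.

**Example 3.** We show that the moment assumption in Theorem 2(b) cannot be weakened to $\mathbb E|Y_x|(\log^+|Y_x|)^\gamma<\infty$ for all $\gamma<1$. On the same path, let $Q_n$ be the simple random walk, $K_n=1$, and $f=(0,-1,1)$. Let solutions 1 and 3 be noiseless, and let $Y_2=-1+Z-\mathbb EZ$, where $Z\ge0$ and $\mathbb P(Z>t)=1/(t\log^2t)$ for $t\ge e$. The weaker moments are finite, no edge is tied, and $d=1$. Take

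$$1/T_n=\log(n+3)+2\log\log(n+3),$$

so that (5) fails.

Let $Z_i$ be the successive copies of $Z$. We have $\mathbb E(Z-\sqrt i)^+=O(1/\log i)$ and $\operatorname{Var}(\min\{Z,\sqrt i\})\le\sqrt i\,\mathbb EZ$. Kolmogorov's criterion and Kronecker's lemma therefore give, almost surely,

$$\bar Y_2(k)\ge-1-O(1/\log k)+k^{-1}\max_{i\le k}(Z_i-\sqrt i)^+.$$

By the second Borel–Cantelli lemma, $Z_i>8i\log\log i/\log i$ for infinitely many $i$. For each large such $i$,

$$\bar Y_2(k)\ge-1+3\log\log k/\log k\qquad(i\le k\le2i).$$

Solution 2 is sampled in every iteration, so it has $k=n+1$ observations after Step 2 of iteration $n$. For $k$ in the above ranges, a move from 1 to 2 is accepted with probability at least $1/k$. These probabilities have an infinite sum, so by Lévy's lemma the search cannot remain at 1 forever. Hence solution 3 is sampled infinitely often, and Algorithm 2 is convergent although (5) fails.

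### 6 CONCLUSION

Under Assumptions 1 through 4, we have found the critical cooling constant of both algorithms. We have also characterized the convergent schedules exactly, under Assumption 5 for Algorithm 1, and under the moment assumption together with (i) or (ii) for Algorithm 2. When there are tied edges and (ii) fails, we have shown that (5) is necessary but have not decided whether it is sufficient at the critical constant. All of these results are asymptotic, and they do not identify the best schedule for a finite simulation budget.

### REFERENCES

- Alrefaei, M. H., and S. Andradóttir. 1999. A simulated annealing algorithm with constant temperature for discrete stochastic optimization. *Management Science* 45 (5): 748–764.
- Andradóttir, S. 1999. Accelerating the convergence of random search methods for discrete stochastic optimization. *ACM Transactions on Modeling and Computer Simulation* 9 (4): 349–380.
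- Borkar, V. S. 1992. Pathwise recurrence orders and simulated annealing. *Journal of Applied Probability* 29 (2): 472–476.
- Bouttier, C., and I. Gavra. 2019. Convergence rate of a simulated annealing algorithm with noisy observations. *Journal of Machine Learning Research* 20: 1–45.
- Connors, D. P., and P. R. Kumar. 1989. Simulated annealing type Markov chains and their order balance equations. *SIAM Journal on Control and Optimization* 27 (6): 1440–1461.
- Edmonds, J. 1967. Optimum branchings. *Journal of Research of the National Bureau of Standards* 71B (4): 233–240.
- Fox, B. L., and G. W. Heine. 1995. Probabilistic search with overrides. *The Annals of Applied Probability* 5 (4): 1087–1094.
- Freidlin, M. I., and A. D. Wentzell. 1984. *Random Perturbations of Dynamical Systems*. New York: Springer.
- Gelfand, S. B., and S. K. Mitter. 1989. Simulated annealing with noisy or imprecise energy measurements. *Journal of Optimization Theory and Applications* 62 (1): 49–62.
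- Gutjahr, W. J., and G. C. Pflug. 1996. Simulated annealing for noisy cost functions. *Journal of Global Optimization* 8 (1): 1–13.
- Hajek, B. 1988. Cooling schedules for optimal annealing. *Mathematics of Operations Research* 13 (2): 311–329.
- Kallenberg, O. 2002. *Foundations of Modern Probability*. 2nd ed. New York: Springer.
- Niemiro, W., and P. Pokarowski. 1995. Tail events of some nonhomogeneous Markov chains. *The Annals of Applied Probability* 5 (1): 261–293.
- Prudius, A. A., and S. Andradóttir. 2005. Two simulated annealing algorithms for noisy objective functions. In *Proceedings of the 2005 Winter Simulation Conference*, ed. M. E. Kuhl, N. M. Steiger, F. B. Armstrong, and J. A. Joines. Piscataway, New Jersey: IEEE.
- Prudius, A. A., and S. Andradóttir. 2012. Averaging frameworks for simulation optimization with applications to simulated annealing. *Naval Research Logistics* 59 (6): 411–429.
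- Shah, S. M. 2020. Making simulated annealing sample efficient for discrete stochastic optimization. arXiv:2009.06188.
- Tsitsiklis, J. N. 1989. Markov chains with rare transitions and simulated annealing. *Mathematics of Operations Research* 14 (1): 70–90.
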